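# Fuzzy optimality conditions via oriented distance function for Lipschitz vector optimization on weakly countably determined spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weakly $E$-efficient solutions of vector optimization problems over closed sets, where $E$ is a possibly nonconvex set that is free disposal with respect to a solid convex cone. Tang and Gao proved a fuzzy optimality condition for such solutions when the objective is strictly Lipschitz. We show that local Lipschitz continuity suffices, for every Banach image space, if the decision space is weakly countably determined and an arbitrarily small additional error is allowed. The condition involves the Clarke subdifferential of a single scalarization, whose multiplier has norm arbitrarily close to one. It fails, for a suitable image space, whenever the decision space contains $\ell^1(\Gamma)$ with $\Gamma$ uncountable. This decides its validity for all decision spaces $L^p(\mu)$, $1\le p\le\infty$.

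## 1. Introduction

Optimality conditions for a nonconvex vector problem are usually obtained in two steps. A nonlinear functional turns the problem into a scalar one, and a chain rule then replaces that functional by a linear multiplier. The oriented distance function $\Delta$ of Hiriart-Urruty [11] is well suited to the first step, since it is Lipschitz for every nontrivial set. The second step is delicate when the image space is infinite dimensional, because the difference quotients of a Lipschitz mapping need not have convergent subsequences. The standard remedy is to assume that they do, that is, to work with strictly (or compactly) Lipschitz mappings [20, 22].

Multiplier rules based on scalarization were given by Dutta and Tammer [5], Durea et al. [3], and Gao and Yang [8]; see [4] for variable domination structures. Tang and Gao [21] treated a nonconvex set $E$ that is free disposal with respect to a solid convex cone $K$. For a strictly Lipschitz mapping $f:X\to Y$, a weakly $E$-efficient point $\bar x$ of $f$ on a closed set $S$, and $\lambda>0$, their Theorem 5.4 provides $\hat x\in S$ with $\|\hat x-\bar x\|\le\lambda$ and
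$$0\in\overline{\operatorname{conv}}^{\,w^*}\bigcup_{y^*\in\partial\Delta_{-E}(f(\hat x)-f(\bar x))}\partial(y^*\circ f)(\hat x)+\frac{\Delta_E(0)}{\lambda}\mathbb B_{X^*}+N(S;\hat x).\tag{1}$$

Several results are available without strict Lipschitz continuity. If $X$ and $Y$ are both Asplund, one can use the fuzzy Fréchet calculus [13]. Zheng and Ng [24] work in general Banach spaces with Clarke coderivatives, which can be much larger than $\partial(y^*\circ f)$: the Clarke normal cone to the graph of $|x|$ at the origin is the whole plane. Mordukhovich and Nghia [14, 15] allow arbitrary index sets or image spaces when $X$ is Asplund, and their basic fuzzy estimates have an error in a weak* neighborhood of zero; see also Pérez-Aros [19]. This raises the question of when Lipschitz continuity alone yields one multiplier, at one point, with an error that is small in norm.

Our first aim is to prove such a rule for arbitrary $Y$ when $X$ is weakly countably determined (Theorem 5.2). This class contains all closed subspaces of weakly compactly generated spaces. Besides separable and reflexive spaces, it therefore contains $c_0(\Gamma)$, $L^1(\mu)$ for every $\sigma$-finite $\mu$, and $C(\Omega)$ for every Eberlein compact $\Omega$. The convex hull in (1) disappears, and the multiplier has norm close to one. In exchange, $\Delta_E(0)$ is replaced by any larger number and $\partial\Delta_{-E}$ by an enlargement of arbitrarily small radius. Our second aim is to show that some restriction on the spaces is necessary (Theorem 5.3).

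Sect. 2 collects the tools. In Sect. 3, we construct a Baire space of nearly critical pairs of points and multipliers. In Sect. 4, we prove the key result, that on a weakly countably determined space the descent directions of a continuous family of Lipschitz functions can be chosen constant on some open set of parameters. Sect. 5 contains the optimality conditions and the counterexamples, and Sect. 6 concludes.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces and $S\subseteq X$ is nonempty and closed. We write $B(x,r)$ for a closed ball and $\mathbb B_X$ for the closed unit ball of $X$. The positive dual cone of $K\subseteq Y$ is $K^+$. A subset of $\mathbb B_{Y^*}$ is called *admissible* if it is nonempty, convex and weak* compact. For such a set $C$, put $\sigma_C(y):=\max_{y^*\in C}\langle y^*,y\rangle$.

We use the minimax theorem [7] in the following form. If $\phi$ is a real function on the product of a compact convex set $C$ and a convex set $Q$, affine in each variable and continuous in the first, then $\max_C\inf_Q\phi=\inf_Q\max_C\phi$.

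For a locally Lipschitz function $g$, let $g^\circ(x;h)$ and $\partial g(x)$ be the Clarke directional derivative and subdifferential [1]. The Clarke normal cone $N(S;x)$ contains $\partial d_S(x)$ for $x\in S$. By the minimax theorem,
$$\min\{\|x^*\|:x^*\in\partial g(x)\}=-\inf_{\|h\|\le1}g^\circ(x;h).\tag{2}$$

For a nontrivial set $A$, that is, $\emptyset\ne A\ne Y$, the oriented distance function is $\Delta_A:=d_A-d_{Y\setminus A}$. It is Lipschitz of rank 1, and it is positive exactly outside $\operatorname{cl}A$. Following Goldstein [9], put
$$\partial^\delta\Delta_A(y):=\overline{\operatorname{conv}}^{\,w^*}\bigcup_{y'\in B(y,\delta)}\partial\Delta_A(y').$$
This set is admissible, and Lebourg's mean value theorem [1] gives
$$\Delta_A(y_1)-\Delta_A(y_2)\le\sigma_{\partial^\delta\Delta_A(y)}(y_1-y_2),\quad\forall y_1,y_2\in B(y,\delta).\tag{3}$$

**Lemma 2.1** (Ekeland [6]). *Let $\Psi$ be continuous and bounded below on a complete metric space $(M,d)$, and let $p\in M$ and $\gamma>0$. Then some $q\in M$ satisfies $\Psi(q)+\gamma d(q,p)\le\Psi(p)$ and minimizes $\Psi+\gamma d(\cdot,q)$.*

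**Lemma 2.2.** *Let $P$ be a subset of a nonempty topological space.*

(i) (Banach category theorem [18]) *The points of $P$ having a neighborhood in which $P$ is meager form a meager set.*

(ii) (Banach–Mazur theorem [12, Theorem 8.33]) *Suppose that two players alternately choose nonempty open sets $V_1\supseteq U_1\supseteq V_2\supseteq U_2\supseteq\cdots$. If the player choosing the $U_j$ has a strategy that forces $P\cap\bigcap_jU_j=\emptyset$, then $P$ is meager.*

**Definition 2.3** [23]. The space $X$ is *weakly countably determined* (WCD) if there are weak* compact sets $W_n\subseteq X^{**}$, $n\in\mathbb N$, such that for all $h\in X$ and $h^{**}\in X^{**}\setminus X$ some $W_n$ contains $h$ but not $h^{**}$.

Closed subspaces of weakly compactly generated spaces are WCD. Every WCD space has a *Markushevich basis*, that is, a biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ in $X\times X^*$ such that the $e_\gamma$ span a dense subspace and the $e_\gamma^*$ separate points. See [10, 23] for both facts.

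If $Y$ is Asplund, every nonempty bounded subset of $Y^*$ has nonempty relatively weak* open subsets of arbitrarily small diameter [17]. Finally, a locally Lipschitz mapping $f:X\to Y$ is *strictly Lipschitz* if the quotients $(f(u_k+r_kh)-f(u_k))/r_k$ have a norm convergent subsequence whenever $h\in X$, $(u_k)$ converges and $r_k\downarrow0$.

## 3. Some properties of critical sets of multipliers

Fix $c>0$ and a mapping $f:X\to Y$.

**Definition 3.1.** An admissible set $C$ is *$c$-critical* for $f$ at $x\in S$ if there is $a\in[0,c)$ such that
$$\sigma_C(f(u)-f(x))\ge-a\|u-x\|\quad\text{for all }u\in S\text{ near }x.$$

In the rest of this section, $f$ is Lipschitz of rank $L$ on $X$. We show that a critical set can be cut down if the point is allowed to move slightly.

**Lemma 3.2.** *Let $C$ be admissible, $x\in S$, $a\in[0,c)$ and $R>0$. Let $Q\subseteq Y\times\mathbb R$ be a convex set containing $(0,0)$. Assume that*
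$$\sigma_C(f(u)-f(x)+v)+\alpha+a\|u-x\|\ge0,\quad\forall(v,\alpha)\in Q,\ \forall u\in S\cap B(x,R).$$
*Then, for every $\beta>0$, the set*
$$D:=\{y^*\in C:\langle y^*,v\rangle+\alpha\ge-\beta,\ \forall(v,\alpha)\in Q\}$$
*is admissible and $c$-critical at $x$.*

*Proof.* For each $u\in S\cap B(x,R)$, the minimax theorem gives $y^*\in C$ with
$$\langle y^*,f(u)-f(x)\rangle+a\|u-x\|+\langle y^*,v\rangle+\alpha\ge0,\quad\forall(v,\alpha)\in Q.$$
If $(L+a)\|u-x\|\le\beta$, then $y^*\in D$. In particular, $D\neq\emptyset$. For these $u$, the choice $(v,\alpha)=(0,0)$ gives $\sigma_D(f(u)-f(x))\ge-a\|u-x\|$. ∎

The auxiliary parameter in part (ii) below is modelled on the proofs of nonsmooth mean value inequalities, such as [2].

**Lemma 3.3.** *Let $C$ be $c$-critical at $x$, and let $\eta>0$.*

(i) *For any $v_1,\dots,v_n\in Y$ and $\epsilon>0$, there is a set $D\subseteq C$, $c$-critical at a point of $S\cap B(x,\eta)$, on which each $v_i$ oscillates by at most $\epsilon$.*

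(ii) *There is $r_0>0$ such that for every $w\in S\cap B(x,r_0)$ some set $D\subseteq C$ is $c$-critical at a point of $S\cap B(x,\eta)$ and satisfies*
$$\langle y^*,f(w)-f(x)\rangle\ge-c\|w-x\|,\quad\forall y^*\in D.$$

*Proof.* We may assume $f(x)=0$. Choose $0\le a<b<b'<c$ and $R\in(0,\eta]$ such that $\sigma_C(f(u))\ge-a\|u-x\|$ on $M:=S\cap B(x,R)$. Products are given the sum metric.

(i) For $\theta$ in Euclidean $\mathbb R^n$, put $T\theta:=\sum_i\theta_iv_i$. Choose $N>0$ with $\|T\|^2/(4N)<(b-a)R$. On $M\times\mathbb R^n$, define
$$\Psi(u,\theta):=\sigma_C(f(u)+T\theta)+b\|u-x\|+N|\theta|^2.$$
Then $\Psi(x,0)=0$ and $\Psi(u,\theta)\ge(b-a)\|u-x\|-\|T\|^2/(4N)$.

Take $\gamma>0$ with $b+\gamma<c$ and $6\gamma\le\epsilon$. Let $(x',\theta')$ be given by Lemma 2.1, starting from $(x,0)$. Since $\Psi(x',\theta')\le0$, we have $\|x'-x\|<R$. Test the minimizing property at $(u,\theta'+\tau)$, where $u\in M$ and $|\tau|\le\gamma/N$. The subadditivity of $\sigma_C$ yields
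$$\sigma_C(f(u)-f(x')+T\tau)+2N\theta'\cdot\tau+2\gamma|\tau|+(b+\gamma)\|u-x'\|\ge0.$$
Apply Lemma 3.2 at $x'$ with $\beta=\gamma^2/N$ and
$$Q=\{(T\tau,\alpha):|\tau|\le\gamma/N,\ \alpha\ge2N\theta'\cdot\tau+2\gamma|\tau|\}.$$
Taking for $\tau$ the coordinate vectors multiplied by $\pm\gamma/N$, we see that $|\langle y^*,v_i\rangle+2N\theta_i'|\le3\gamma$ on the resulting set $D$. This proves (i).

(ii) Choose $r_0\in(0,R]$ with $(L+c)r_0\le(b-a)R$. If $w=x$, take $D=C$. Otherwise put $r:=\|w-x\|$ and $v:=f(w)$. On $M\times[0,1]$, define
$$\Psi(u,\theta):=\sigma_C(f(u)-\theta v)-\theta b'r+b\|u-x\|.$$
Then
$$\Psi(w,1)<0,\qquad\Psi(u,0)\ge0,\qquad\Psi(u,\theta)\ge(b-a)\|u-x\|-(L+c)r.$$

Take $\gamma>0$ with $b+\gamma<c$ and $2\gamma\le(c-b')r$. Let $(x',\theta')$ be given by Lemma 2.1, starting from $(w,1)$. Since $\Psi(x',\theta')<0$, we have $\theta'>0$ and $\|x'-x\|<R$. Testing at $(u,\theta'-\tau)$, with $u\in M$ and $0\le\tau\le\theta'$, gives
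$$\sigma_C(f(u)-f(x')+\tau v)+\tau(b'r+\gamma)+(b+\gamma)\|u-x'\|\ge0.$$
Apply Lemma 3.2 at $x'$ with $Q=\{\tau(v,b'r+\gamma):0\le\tau\le\theta'\}$ and $\beta=\theta'\gamma$. On the resulting set $D$, we have $\langle y^*,v\rangle\ge-b'r-2\gamma\ge-cr$. ∎

For an admissible set $C$, let $Z(C)$ consist of the pairs $(x,y^*)\in S\times C$ with the following property: for every neighborhood $U$ of $x$ and every weak* neighborhood $V$ of $y^*$, some admissible subset of $C\cap V$ is $c$-critical at a point of $S\cap U$.

We give $Z(C)$ the product of the norm and weak* topologies. It is closed in the product of a complete metric space and a compact Hausdorff space. Hence it is Čech-complete, and its open subsets are Baire spaces. Put
$$g_{y^*}:=y^*\circ f+(L+c)d_S.$$

**Proposition 3.4.** (i) *If $D\subseteq C$ is $c$-critical at $x$, then $(x,y^*)\in Z(C)$ for some $y^*\in D$.*

(ii) *Let $O$ be a neighborhood of $(x,y^*)$ in $Z(C)$, and let $h\in X$ and $\epsilon>0$. Then there exist $(x',v^*)\in O$, $u\in B(x,\epsilon)$ and $r\in(0,\epsilon)$ such that*
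$$g_{v^*}(u+rh)-g_{v^*}(u)\ge-(c\|h\|+\epsilon)r.\tag{4}$$

*Proof.* (i) Let $F\subseteq Y$ be finite and $n\in\mathbb N$. Lemma 3.3(i) gives $D_{F,n}\subseteq D$, $c$-critical at a point of $B(x,1/n)$, on which every element of $F$ oscillates by at most $1/n$. Pick $y^*_{F,n}\in D_{F,n}$, and let $y^*\in D$ be a weak* cluster point of this net. Every weak* neighborhood of $y^*$ contains sets $D_{F,n}$ with $n$ arbitrarily large. Thus $(x,y^*)\in Z(C)$.

(ii) Choose $\eta\in(0,\epsilon)$ and a weak* neighborhood $V$ of $y^*$ with $Z(C)\cap(B(x,2\eta)\times V)\subseteq O$. Some $D\subseteq C\cap V$ is $c$-critical at a point $u\in S\cap B(x,\eta)$. Let $r_0$ be given by Lemma 3.3(ii) for $D$, $u$ and $\eta$.

Take $r\in(0,\epsilon)$ with $2r\|h\|+r^2\le r_0$ and $(L+c)r\le\epsilon$. Choose $w\in S$ with $\|w-u-rh\|\le d_S(u+rh)+r^2$, so that $\|w-u\|\le r_0$. Lemma 3.3(ii) and part (i) give $(x',v^*)\in O$ with $\langle v^*,f(w)-f(u)\rangle\ge-c\|w-u\|$. Therefore
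$$\langle v^*,f(u+rh)-f(u)\rangle\ge-cr\|h\|-(L+c)\|w-u-rh\|.$$
Since $d_S(u)=0$, inequality (4) follows. ∎

## 4. The Clarke subdifferential of scalarized functions

Proposition 3.4(ii) says that no single direction gives descent at a rate above $c$ throughout an open subset of $Z(C)$. It remains possible that each pair has a descent direction of its own. The next theorem rules this out in WCD spaces. It is in the spirit of Namioka's joint continuity theorem [16], and its first step is a category version of the $\Delta$-system lemma.

**Theorem 4.1.** *Let $X$ be WCD, let $Z$ be a nonempty Baire space, and let $z\mapsto x_z$ be continuous from $Z$ to $X$. Let $g_z:X\to\mathbb R$, $z\in Z$, be Lipschitz of a common rank $\ell$, with $z\mapsto g_z(u)$ continuous for every $u\in X$. Assume that $c>0$ and*
$$\partial g_z(x_z)\cap c\,\mathbb B_{X^*}=\emptyset,\quad\forall z\in Z.$$
*Then there exist a nonempty open set $O\subseteq Z$, $h_0\in\mathbb B_X$, $c'>c$ and $\rho>0$ such that*
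$$g_z(u+rh_0)\le g_z(u)-c'r\quad\text{whenever }z\in O,\ \|u-x_z\|<\rho,\ 0<r\le\rho.\tag{5}$$

*Proof.* Fix a Markushevich basis $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ and sets $W_n$ as in Definition 2.3. We may assume that $W_1=\mathbb B_{X^{**}}$ and that the family $(W_n)$ is closed under finite intersections.

*Step 1: the direction.* By (2), for each $z$ there is a finite rational combination $h_z=\sum_{i=1}^kq_ie_{\gamma_i(z)}\in\mathbb B_X$, with distinct indices, such that $g_z^\circ(x_z;h_z)<-c$. Hence there are rationals $c'>c$ and $\rho>0$ with
$$g_z(v+sh_z)\le g_z(v)-c's,\quad\forall v\in B(x_z,2\rho),\ \forall s\in[0,\rho].\tag{6}$$
The data $k,q_1,\dots,q_k,c',\rho$ take countably many values, so they are constant on a nonmeager set $P\subseteq Z$.

Choose a maximal set $I\subseteq\{1,\dots,k\}$, possibly empty, such that the functions $\gamma_i(\cdot)$, $i\in I$, are all constant on some nonmeager subset of $P$. Replace $P$ by that subset, and put
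$$h_0:=\sum_{i\in I}q_ie_{\gamma_i},\qquad F_z:=\{\gamma_i(z):i\notin I\}.$$
Then $h_z-h_0$ is supported in $F_z$. By the maximality of $I$,
$$\{z\in P:\gamma\in F_z\}\text{ is meager for every }\gamma\in\Gamma.\tag{7}$$

*Step 2: the open set.* Let $P_n:=\{z\in P:h_z\in W_n\}$, so that $P_1=P$. Apply Lemma 2.2(i) to each $P_n$, and delete the union of the resulting meager sets from $P$ and from all $P_n$. After this deletion,
$$\text{if an open set }V\text{ meets }P_n,\text{ then }V\cap P_n\text{ is nonmeager.}\tag{8}$$
The set $O:=\operatorname{int}\operatorname{cl}P$ is nonempty, since $P$ is nonmeager. By (8), every nonempty open subset of $O$ meets $P$ in a nonmeager set.

Fix $z_0\in O$, a point $u$ with $\|u-x_{z_0}\|<\rho$, and numbers $r\in(0,\rho]$ and $\epsilon>0$. Let $O'\subseteq O$ be any open neighborhood of $z_0$ on which $\|u-x_z\|<\rho$. We shall prove that $\|h_0\|\le1$ and that
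$$g_{\bar z}(u+rh_0)\le g_{\bar z}(u)-c'r+2\epsilon\quad\text{for some }\bar z\in O'.\tag{9}$$
As $O'$ and $\epsilon$ are arbitrarily small, (5) then follows by continuity in $z$.

*Step 3: one function with infinitely many approximate descent directions.* Let $(n_j)$ be a sequence in which every positive integer occurs infinitely often. We describe a strategy for the game of Lemma 2.2(ii) in $O'$.

Given $V_j$, choose $z_j\in P\cap V_j$ such that $F_{z_j}$ is disjoint from $F_{z_1},\dots,F_{z_{j-1}}$. If $V_j$ meets $P_{n_j}$, require also that $z_j\in P_{n_j}$. Both requirements can be met, by (7) and (8). Put
$$h_j:=h_{z_j},\qquad Q_j:=u+r\operatorname{conv}\{0,h_1,\dots,h_{j-1}\}.$$
The set $Q_j$ is compact and lies in $B(x_{z_j},2\rho)$. Because of the common Lipschitz rank, $z\mapsto g_z$ is continuous for uniform convergence on compact sets. By (6), we can therefore choose an open set $U_j$ with $z_j\in U_j\subseteq V_j$ and
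$$g_z(v+sh_j)\le g_z(v)-c's+2^{-j}\epsilon,\quad\forall z\in U_j,\ \forall v\in Q_j,\ \forall s\in[0,r].\tag{10}$$
Since $P\cap O'$ is nonmeager, some play following this strategy has a point $\bar z\in P\cap\bigcap_jU_j$. Fix such a play.

*Step 4: averaging.* If $h_{\bar z}\in W_n$, then every $V_j$ meets $P_n$, so $h_j\in W_n$ for infinitely many $j$. Hence $W_n$ meets the compact set of weak* cluster points of $(h_j)$ in $X^{**}$. By the finite intersection property, $(h_j)$ has a weak* cluster point
$$\bar h\in\bigcap\{W_n:h_{\bar z}\in W_n\}\subseteq X.$$
The sets $F_{z_j}$ are pairwise disjoint, so for each $\gamma$ we have $\langle e_\gamma^*,h_j-h_0\rangle=0$ for large $j$. As the $e_\gamma^*$ separate the points of $X$, it follows that $\bar h=h_0$.

Thus $h_0$ is a weak cluster point of $(h_j)$, and $\|h_0\|\le1$. By Mazur's theorem, some convex combination $h=\sum_{j=1}^m\alpha_jh_j$ satisfies $\ell r\|h-h_0\|\le\epsilon$. Add the inequalities (10) for $z=\bar z$, $v=u+r\sum_{i<j}\alpha_ih_i$ and $s=r\alpha_j$, $j=1,\dots,m$. The result is
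$$g_{\bar z}(u+rh)\le g_{\bar z}(u)-c'r+\epsilon,$$
which implies (9). ∎

We can now pass from a critical set to a single multiplier. Consider the following hypotheses:

- **(H1)** $X$ is WCD.
- **(H2)** $Y$ is Asplund.
- **(H3)** $f$ is strictly Lipschitz.

The contribution of this paper concerns (H1). The other two cases rest on familiar mechanisms [13, 20, 22]. They are included because Proposition 3.4 handles them in a few lines.

**Theorem 4.2.** *Let $f:X\to Y$ be locally Lipschitz, and assume one of* (H1)–(H3). *Let $C$ be $c$-critical at $x_0\in S$, and let $\eta>0$. Then there exist $\hat x\in S\cap B(x_0,\eta)$ and $y^*\in C$ such that*
$$0\in\partial(y^*\circ f)(\hat x)+c\,\mathbb B_{X^*}+N(S;\hat x).$$

*Proof.* Decrease $\eta$ so that $f$ is Lipschitz on $B(x_0,\eta)$, and compose $f$ with the radial retraction onto this ball. This leaves $f$ unchanged on the ball and makes it Lipschitz on $X$, say of rank $L$. By Proposition 3.4(i),
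$$Z:=\{(x,y^*)\in Z(C):\|x-x_0\|<\eta\}$$
is a nonempty Baire space. The sum rule gives $\partial g_{y^*}(x)\subseteq\partial(y^*\circ f)(x)+N(S;x)$ for $x\in S$. In view of (2), it suffices to find $(x,y^*)\in Z$ with
$$g_{y^*}^\circ(x;h)\ge-c\|h\|,\quad\forall h\in X.\tag{11}$$

*Case* (H1). Suppose that no such pair exists. Apply Theorem 4.1 with $x_z=x$ and $g_z=g_{y^*}$ for $z=(x,y^*)$, obtaining $O,h_0,c',\rho$. Fix $(x,y^*)\in O$, and shrink $O$ around this pair so that its first coordinates lie within $\rho/2$ of $x$. Apply Proposition 3.4(ii) with $h=h_0$ and $\epsilon<\min\{\rho/2,c'-c\}$. Then (4) contradicts (5).

*Case* (H2). The projection to $Y^*$ of a nonempty open subset of $Z$ has a nonempty relatively weak* open part of diameter less than $1/n$. So the open subsets of $Z$ whose projections have diameter less than $1/n$ have dense union. By the Baire property, the projection is norm continuous at some $(x,y^*)\in Z$. In (4) we may then require $\|v^*-y^*\|\le\epsilon$. Replacing $v^*$ by $y^*$ changes the left side by at most $\epsilon Lr\|h\|$. Letting $\epsilon\downarrow0$ gives (11).

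*Case* (H3). Take any $(x,y^*)\in Z$, $h\in X$ and $\beta>0$. There are a finite set $F\subseteq Y$ and $\epsilon_0>0$ such that
$$(f(u+rh)-f(u))/r\in F+\beta\mathbb B_Y,\quad\forall u\in B(x,\epsilon_0),\ \forall r\in(0,\epsilon_0).$$
Otherwise we could select a $\beta$-separated sequence of such quotients with $u_k\to x$ and $r_k\downarrow0$. In (4), take $\epsilon<\epsilon_0$ and require $|\langle v^*-y^*,v\rangle|\le\beta$ for $v\in F$. Replacing $v^*$ by $y^*$ changes the left side by at most $3\beta r$. Letting $\epsilon\downarrow0$ and then $\beta\downarrow0$ gives (11). ∎

## 5. Optimality conditions of Lipschitz vector optimization

We turn to the problem
$$\text{(VP)}\qquad\min f(x)\quad\text{subject to }x\in S,$$
where $f:X\to Y$ is locally Lipschitz. Let $K\subseteq Y$ be a convex cone with $\operatorname{int}K\ne\emptyset$, and let $E\subseteq Y$ be nontrivial and *free disposal*, that is, $E+K=E$. A point $\bar x\in S$ is *weakly $E$-efficient*, written $\bar x\in\mathrm{WOP}(f;S;E)$, if
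$$(f(S)-f(\bar x))\cap(-\operatorname{int}E)=\emptyset.$$
This forces $0\notin\operatorname{int}E$, and hence $\Delta_E(0)\ge0$.

Clarke subgradients of a nonconvex oriented distance function can have small norm. The next lemma discards those subgradients while preserving criticality.

**Lemma 5.1.** *Let $A\subseteq Y$ be nontrivial, $F:X\to Y$ locally Lipschitz, and $0\le a<c$. Suppose that $x_0\in S$ minimizes $\Delta_A\circ F+a\|\cdot-x_0\|$ on $S$ and that $\Delta_A(F(x_0))>0$. Then, for all $\delta\in(0,1)$ and $\eta>0$, some admissible set*
$$C\subseteq\{y^*\in\partial^\delta\Delta_A(F(x_0)):\|y^*\|\ge1-\delta\}$$
*is $c$-critical for $F$ at a point of $S\cap B(x_0,\eta)$.*

*Proof.* Put $y_0:=F(x_0)$, $d:=\Delta_A(y_0)=d_A(y_0)$ and $G:=\partial^\delta\Delta_A(y_0)$. Fix $0<\tau<\min\{\delta,d\}$ and $0<\gamma<c-a$. Choose $L$ and $R\in(0,\eta]$ such that $F$ is Lipschitz of rank $L$ on $B(x_0,R)$ and
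$$LR\le\delta,\qquad\tau-cR\ge(1-\delta)(\tau+LR).$$
Take $p\in A$ with $\|p-y_0\|<d+\gamma R$, and let $q\in[y_0,p]$ satisfy $\|q-y_0\|=\tau$. Then $\Delta_A(q)<d+\gamma R-\tau$. By (3), for $u\in M:=S\cap B(x_0,R)$,
$$\Phi(u):=\sigma_G(F(u)-q)+a\|u-x_0\|\ge d-\Delta_A(q)>\tau-\gamma R.$$
Since $\Phi(x_0)\le\tau$, Lemma 2.1 gives $x_1\in M$ with $\|x_1-x_0\|<R$ that minimizes $\Phi+\gamma\|\cdot-x_1\|$ on $M$. The vector $v:=F(x_1)-q$ satisfies $\|v\|\le\tau+LR$, and so
$$\sigma_G(v)>\tau-cR\ge(1-\delta)\|v\|.$$
Thus $v\ne0$, and $C:=\{y^*\in G:\langle y^*,v\rangle\ge(1-\delta)\|v\|\}$ is admissible and has the required norm bound.

For $u\in S$ near $x_1$, the strict inequality above shows that any $y^*\in G$ attaining $\sigma_G(F(u)-q)$ belongs to $C$. For this $y^*$,
$$\langle y^*,F(u)-F(x_1)\rangle\ge\sigma_G(F(u)-q)-\sigma_G(v)\ge-(a+\gamma)\|u-x_1\|.$$
Hence $C$ is $c$-critical at $x_1$. ∎

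The following is our main result.

**Theorem 5.2.** *Let $X$ be WCD, $Y$ any Banach space, $S$ closed, and $f:X\to Y$ locally Lipschitz. Let $E$ be nontrivial and free disposal with respect to a convex cone $K$ with $\operatorname{int}K\neq\emptyset$. If $\bar x\in\mathrm{WOP}(f;S;E)$, then for all $\varepsilon>\Delta_E(0)$, $\lambda>0$ and $\delta\in(0,1)$ there exist $\hat x\in S\cap B(\bar x,\lambda)$ and*
$$y^*\in K^+\cap\partial^\delta\Delta_{-E}(f(\hat x)-f(\bar x)),\qquad1-\delta\le\|y^*\|\le1,$$
*such that*
$$0\in\partial(y^*\circ f)(\hat x)+\frac{\varepsilon}{\lambda}\|y^*\|\,\mathbb B_{X^*}+N(S;\hat x).\tag{12}$$
*The same conclusion holds for any Banach space $X$ if $Y$ is Asplund or $f$ is strictly Lipschitz.*

*Proof.* Fix $\varepsilon'\in(\Delta_E(0),\varepsilon)$. Decreasing $\delta$ strengthens the assertion, so we may assume $\varepsilon'\le(1-\delta)\varepsilon$. Choose $k\in\operatorname{int}K$ with $\|k\|<\min\{\delta/4,\varepsilon'-\Delta_E(0)\}$, and put
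$$c:=\varepsilon'/\lambda,\qquad A:=-E,\qquad F:=f-f(\bar x)+k.$$
The set $\operatorname{cl}E+\operatorname{int}K=E+\operatorname{int}K$ is an open subset of $E$. Weak $E$-efficiency therefore gives $F(S)\cap\operatorname{cl}A=\emptyset$, that is, $\Delta_A\circ F>0$ on $S$. Moreover,
$$\Delta_A(F(\bar x))\le\Delta_E(0)+\|k\|<a\lambda$$
for some $a\in(0,c)$. By Lemma 2.1, there is $x_0\in S$ with $\|x_0-\bar x\|<\lambda$ that minimizes $\Delta_A\circ F+a\|\cdot-x_0\|$ on $S$.

Choose $\eta>0$ such that $B(x_0,2\eta)\subseteq B(\bar x,\lambda)$ and $\|f(x)-f(x_0)\|\le\delta/4$ on $B(x_0,2\eta)$. Apply Lemma 5.1 with $\delta/2$, and then Theorem 4.2. We obtain $\hat x\in S\cap B(x_0,2\eta)$ and $y^*\in\partial^{\delta/2}\Delta_A(F(x_0))$ with $1-\delta\le\|y^*\|\le1$ and
$$0\in\partial(y^*\circ f)(\hat x)+c\,\mathbb B_{X^*}+N(S;\hat x).$$
Since $c\le\varepsilon\|y^*\|/\lambda$, this gives (12). Since $\|F(x_0)-(f(\hat x)-f(\bar x))\|\le\delta/2$, we also have $y^*\in\partial^\delta\Delta_A(f(\hat x)-f(\bar x))$.

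Finally, $A-K=A$ implies $\Delta_A(y-k')\le\Delta_A(y)$ for all $y\in Y$ and $k'\in K$ [21, Corollary 3.3]. Hence every Clarke subgradient of $\Delta_A$ lies in the weak* closed convex cone $K^+$, and so does $y^*$. ∎

**Remark 1.** (i) Condition (12) is positively homogeneous in $y^*$, so it also holds with a multiplier in $K^+$ of norm exactly one. If $\Delta_E(0)>0$, rescaling gives the error term $(\Delta_E(0)/\lambda)\mathbb B_{X^*}$ of (1) with a multiplier in $K^+$ of any prescribed norm less than one. In [21], a nonzero multiplier is asserted only for convex $E$.

(ii) No $\varepsilon<\Delta_E(0)$ works in general. Take $X=Y=S=\mathbb R$, $K=\mathbb R_+$, $E=[1,\infty)$, $\bar x=0$ and $f(x)=\max\{-1,x/\lambda'\}$, with $\lambda'>\lambda$ close to $\lambda$.

(iii) Solidity of $K$ was used only to choose $k$. Suppose that $E$ is closed and $(f(S)-f(\bar x))\cap(-E)=\emptyset$. Then the proof works with $k=0$ for any convex cone $K$ with $E+K=E$.

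We next show that the hypothesis on $X$ cannot be dropped.

**Theorem 5.3.** *Suppose that $X$ contains an isomorphic copy of $\ell^1(\Gamma)$ with $\Gamma$ uncountable. Then there are a set $T$ and a Lipschitz mapping $f:X\to Y:=\ell^\infty(T)$ such that, for the cone $K$ of nonnegative functions, $0\in\mathrm{WOP}(f;\mathbb B_X;K)$ and*
$$\|x^*\|\ge\|y^*\|,\quad\forall x\in X,\ \forall y^*\in K^+,\ \forall x^*\in\partial(y^*\circ f)(x).$$
*In particular, for $S=\mathbb B_X$, $E=K$ and $0<\varepsilon<\lambda<1$, condition* (12) *fails for all $\hat x\in B(0,\lambda)$ and all $y^*\in K^+\setminus\{0\}$.*

*Proof.* Let $J:\ell^1(\Gamma)\to X$ be linear with $\|Jz\|\le\|z\|_1\le\kappa\|Jz\|$, and let $e_\gamma$ be the unit vectors of $\ell^1(\Gamma)$. Put $T:=\{t\in\ell^1(\Gamma):t\ge0,\ \|t\|_1\le3\kappa\}$. Using McShane's extension formula, define
$$\phi_t(z):=\sum_{\gamma}\big(z_\gamma+\min\{t_\gamma,|z_\gamma|\}\big),\qquad f(x)(t):=\inf_{z\in\ell^1(\Gamma)}\{\phi_t(z)+6\kappa\|x-Jz\|\}.$$
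Each $\phi_t$ is Lipschitz of rank 2.

Given $x$, choose $z_x$ such that $\|x-Jz_x\|$ is at most twice the distance from $x$ to the closed range of $J$. Then $\|z-z_x\|_1\le3\kappa\|x-Jz\|$ for all $z$. It follows that
$$f(x)(t)\ge\phi_t(z_x),\qquad\|z_x\|_1\le3\kappa\|x\|.$$
In particular, $f(0)=0$, and $f$ is a Lipschitz mapping of rank $6\kappa$ into $\ell^\infty(T)$. If $\|x\|\le1$, then $t:=|z_x|$ belongs to $T$ and $f(x)(t)\ge\phi_t(z_x)\ge0$. Hence $0\in\mathrm{WOP}(f;\mathbb B_X;K)$.

Define $p_\gamma\in Y$ by $p_\gamma(t):=t_\gamma$. For $r>0$ we have $\phi_t(z-re_\gamma)\le\phi_t(z)-r+t_\gamma$, and therefore
$$f(x-rJe_\gamma)\le f(x)-r\mathbf 1+p_\gamma,\quad\forall x\in X.$$
Let $y^*\in K^+$, so that $\langle y^*,\mathbf 1\rangle=\|y^*\|$. The $p_\gamma$ are nonnegative, and their finite sums are at most $3\kappa\mathbf 1$. As $\Gamma$ is uncountable, $\langle y^*,p_\gamma\rangle=0$ for some $\gamma$. For this $\gamma$ and every $x$,
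$$(y^*\circ f)^\circ(x;-Je_\gamma)\le-\|y^*\|.$$
The norm estimate now follows from (2). The last assertion holds because $N(\mathbb B_X;\hat x)=\{0\}$ for $\|\hat x\|<1$. ∎

The rule can also fail with a separable image space.

**Example 5.1.** Let $X=\ell^1([0,1])$. Let $T$ be the set of functions $t:[0,1]\to[0,1]$ that are Lipschitz of rank 4 and positive on a set of Lebesgue measure at most $1/2$. By the Arzelà–Ascoli theorem and Fatou's lemma, $T$ is compact in the uniform metric. The formula
$$f(x)(t):=\sum_{\gamma\in[0,1]}\big(x_\gamma+\min\{t(\gamma),|x_\gamma|\}\big)$$
defines a mapping $f:X\to C(T)$ of Lipschitz rank 2, since the series converges uniformly in $t$. Clearly $f(0)=0$.

For $\|x\|_1\le1$, the function $t(s):=\sup_\gamma\max\{0,|x_\gamma|-4|s-\gamma|\}$ belongs to $T$, and $f(x)(t)\ge0$. So $0$ is weakly efficient on $\mathbb B_X$ for the cone of nonnegative functions.

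Let $y^*$ be a positive measure on $T$. By Fubini's theorem, some $\gamma$ satisfies $y^*(\{t:t(\gamma)>0\})\le\|y^*\|/2$. Then
$$\langle y^*,f(x-re_\gamma)-f(x)\rangle\le-r\|y^*\|/2,\quad\forall x\in X,\ \forall r>0.$$
Thus all Clarke subgradients of $y^*\circ f$ have norm at least $\|y^*\|/2$. With $S=\mathbb B_X$, condition (12) fails on $B(0,\lambda)$ for every nonzero positive $y^*$ when $0<2\varepsilon<\lambda<1$.

Let us say that *the fuzzy rule holds for $(X,Y,K)$* if the conclusion of Theorem 5.2 is true for all $S$, $E$, $f$ and $\bar x$ as in that theorem.

**Corollary 5.4.** (i) *Let $X=L^p(\mu)$. The fuzzy rule holds for all $Y$ and all solid convex cones $K$ exactly in the following cases:*

- *$1<p<\infty$;*
- *$p=1$, and all integrable functions vanish almost everywhere outside one $\sigma$-finite set;*
- *$p=\infty$, and $X$ is finite dimensional.*

(ii) *Let $Y=C(\Omega)$, with $\Omega$ compact Hausdorff, and let $K$ be the cone of nonnegative functions. The fuzzy rule holds for all Banach spaces $X$ if and only if $\Omega$ is scattered.*

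*Proof.* (i) In the listed cases $X$ is weakly compactly generated, and Theorem 5.2 applies. In the remaining case with $p=1$, a maximal family of disjointly supported unit vectors is uncountable and spans a copy of $\ell^1(\Gamma)$. An infinite dimensional $L^\infty(\mu)$ contains $\ell^\infty$, which contains $\ell^1([0,1])$. In both cases Theorem 5.3 applies.

(ii) If $\Omega$ is scattered, then $C(\Omega)$ is Asplund [17], and Theorem 5.2 applies. Otherwise $\Omega$ maps continuously onto $[0,1]$. Let $T$ and $f$ be as in Example 5.1. Given $y\in C(T)$, compose it with a fixed continuous surjection of the Cantor set onto $T$, extend the result affinely over the gaps, and compose with the surjection $\Omega\to[0,1]$. This defines a positive operator $P:C(T)\to C(\Omega)$ with $P\mathbf 1=\mathbf 1$ and $\max Py=\max y$. Its adjoint maps positive functionals to positive functionals of the same norm. Hence $P\circ f$ is again a counterexample. ∎

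## 6. Conclusion

On a weakly countably determined decision space, the Clarke-type fuzzy optimality condition of Tang and Gao needs no strict Lipschitz continuity and no hypothesis on the image space, provided an arbitrarily small additional error is allowed. It holds with one multiplier of nearly unit norm, also for nonconvex free disposal sets. On spaces containing $\ell^1(\Gamma)$ with $\Gamma$ uncountable, it can fail even for exact weakly efficient solutions.

These results do not characterize all the decision spaces on which the rule holds: they leave undecided those that are not WCD and contain no such $\ell^1(\Gamma)$. They also concern only the Clarke subdifferential, and we make no claim about the Mordukhovich version [21, Theorem 5.5] for arbitrary image spaces.

## References

[1] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[2] F. H. Clarke and Yu. S. Ledyaev, Mean value inequalities in Hilbert space, *Trans. Amer. Math. Soc.*, **344** (1994), 307–324.

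[3] M. Durea, J. Dutta and C. Tammer, Lagrange multipliers for ε-Pareto solutions in vector optimization with nonsolid cones in Banach spaces, *J. Optim. Theory Appl.*, **145** (2010), 196–211.

[4] M. Durea, C. Günther, R. Strugariu and C. Tammer, Necessary conditions for approximate solutions of vector and set optimization problems with variable domination structure, arXiv:2503.06681.

[5] J. Dutta and C. Tammer, Lagrangian conditions for vector optimization in Banach spaces, *Math. Methods Oper. Res.*, **64** (2006), 521–540.

[6] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324–353.

[7] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.*, **39** (1953), 42–47.

[8] Y. Gao and X.-M. Yang, Properties of the nonlinear scalar functional and its applications to vector optimization problems, *J. Global Optim.*, **73** (2019), 869–889.

[9] A. A. Goldstein, Optimization of Lipschitz continuous functions, *Math. Program.*, **13** (1977), 14–22.

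[10] P. Hájek, V. Montesinos, J. Vanderwerff and V. Zizler, *Biorthogonal Systems in Banach Spaces*, Springer, New York, 2008.

[11] J.-B. Hiriart-Urruty, Tangent cones, generalized gradients and mathematical programming in Banach spaces, *Math. Oper. Res.*, **4** (1979), 79–97.

[12] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[13] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation. I. Basic Theory*, Springer, Berlin, 2006.

[14] B. S. Mordukhovich and T. T. A. Nghia, Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data, *SIAM J. Optim.*, **23** (2013), 406–431.

[15] B. S. Mordukhovich and T. T. A. Nghia, Nonsmooth cone-constrained optimization with applications to semi-infinite programming, *Math. Oper. Res.*, **39** (2014), 301–324.

[16] I. Namioka, Separate continuity and joint continuity, *Pacific J. Math.*, **51** (1974), 515–531.

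[17] I. Namioka and R. R. Phelps, Banach spaces which are Asplund spaces, *Duke Math. J.*, **42** (1975), 735–750.

[18] J. C. Oxtoby, *Measure and Category*, 2nd edition, Springer, New York, 1980.

[19] P. Pérez-Aros, Subdifferential formulae for the supremum of an arbitrary family of functions, *SIAM J. Optim.*, **29** (2019), 1714–1743.

[20] D. Ralph, A chain rule for nonsmooth composite functions via minimisation, *Bull. Austral. Math. Soc.*, **49** (1994), 129–137.

[21] L. Tang and Y. Gao, Some properties of nonconvex oriented distance function and applications to vector optimization problems, *J. Ind. Manag. Optim.*, **17** (2021), 485–500.

[22] L. Thibault, On compactly Lipschitzian mappings, in *Recent Advances in Optimization*, Lecture Notes in Econom. and Math. Systems, 452, Springer, Berlin, 1997, 356–364.

[23] L. Vašák, On one generalization of weakly compactly generated Banach spaces, *Studia Math.*, **70** (1981), 11–19.

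[24] X. Y. Zheng and K. F. Ng, The Lagrange multiplier rule for multifunctions in Banach spaces, *SIAM J. Optim.*, **17** (2006), 1154–1175.
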